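# How fast can state estimation under sensor attacks be? SETH-tight exponents for vector sensors, over $\mathbb F_2$ or with group budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $s$ of the $p$ sensors of a noise-free, $2s$-sparse observable plant are attacked. A classical covering search recovers the state after $\Lambda=\binom ps/\binom{2s}s$ expected trials, which is at most $(2s+1)(5/4)^p$. For vector-valued sensors, and assuming the randomized Strong Exponential Time Hypothesis (SETH), this paper proves that no algorithm improves the exponent of this search in two settings. The first is plants over $\mathbb F_2$, at every fixed ratio $s/p\in(0,1/2)$. The second is real plants whose sensors form a sufficiently large constant number of groups, each with its own attack budget. In both, the base $5/4$ is also a lower bound in terms of the number of sensor types. For real plants with a single budget, the exponent is shown to be optimal to first order as $s/p\to0$. The first result also determines, under the same hypothesis, the exponent of unique decoding for additive codes over large alphabets.

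## 1 Introduction

Secure state estimation (SSE) asks for the state of a linear plant when an adversary controls up to $s$ of its $p$ sensors. The state is determined exactly when the plant is $2s$-sparse observable [2, 3]. The direct method tries all $\binom ps$ attack supports, and much of the literature is about avoiding this search.

Convex relaxations [2] are fast but need more than $2s$-sparse observability. Methods that need nothing more shorten the search instead. They use satisfiability modulo theory [4], covers by sets of $2s$ sensors [5], or set partitions [6]. An and Yang [1] classify sensors into *analytic types* and discard candidates by comparing sensors of one type. Their premise is that a network with few types should be quick to estimate.

These works leave a basic question open: how large a speed-up is possible? Mao et al. [7] showed that SSE is NP-hard when sparse observability is not assumed. Kudria and Luo [8] recently obtained randomized NP-hardness for bounded distance decoding below half the minimum distance. NP-hardness, however, does not distinguish $1.25^p$ from $1.001^p$. Esmer et al. [9] proved that the base $1.25$ is optimal for the underlying covering problem when the algorithm may only query subsets. An estimator can also compute with the matrices, and such computation does improve on covering search for random binary codes [10].

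This paper gives matching lower bounds against arbitrary algorithms. Let $\mathrm h$ be the binary entropy and put
$$\rho(\sigma)=\mathrm h(\sigma)-2\sigma,\qquad 0<\sigma<1/2 .$$
When a fraction $\sigma$ of the sensors is attacked, covering search costs about $2^{\rho(\sigma)p}$. The function $\rho$ is positive, and its maximum is $\rho(1/5)=\log_2(5/4)$. For vector-valued sensors and under randomized SETH, the following are proved.

1. Over $\mathbb F_2$, the exponent $\rho(\sigma)$ is optimal for every rational $\sigma$ (Theorem 1).
2. For real plants, it is optimal for every rational $\sigma$ when the attack budget and the observability condition are imposed group by group, on a large constant number of groups (Theorem 2).
3. For real plants with a single budget, it is optimal up to a factor tending to $1$ as $\sigma\to0$ (Theorem 3).

The exact exponent for real plants with a single budget is not determined here, and the lower bounds do not cover scalar sensors.

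The proofs encode the assignments of a Boolean formula as attack supports. A random linear map splits the supports into classes, and each class is turned into a plant that satisfies the observability assumption. Over $\mathbb F_2$, about $4^s$ classes suffice. This is exactly the factor that covering search saves over exhaustive search.

**Notation:** $[M]=\{1,\dots,M\}$. The field $\mathbb F$ is $\mathbb F_2$ or $\mathbb Q$; real plants are given by rational data. As in [1], $X_\Gamma$ is the block matrix $X$ with the blocks indexed by $\Gamma$ *removed*. The nullity of a set of columns is their number minus their rank. The bit length of an instance $\mathcal I$ is $|\mathcal I|$.

## 2 Problem Formulation and Preliminaries

Consider the noise-free system over $\mathbb F$
$$x(t+1)=Ax(t),\qquad y_i(t)=C_ix(t)+a_i(t),\quad i\in[p], \tag{1}$$
with $x(t)\in\mathbb F^n$. A known input can be subtracted and is omitted. As in [7], $C_i$ may have several rows. Stacking $n$ samples gives
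$$Y_i=\mathcal O_ix^*+\mathbf a_i,$$
where $x^*=x(0)$ and $\mathcal O_i$ is the observability matrix of $(C_i,A)$. Two sensors have the same **type** if their observability matrices have the same row space. For scalar sensors this is the notion of [1].

The sensors are divided into $G$ groups. Group $l$ has $p_l$ sensors and an attack budget $s_l<p_l/2$. Let $\Sigma_1$ consist of the sets with at most $s_l$ sensors in each group $l$, and $\Sigma_2$ of the sets with exactly $2s_l$. The attack support $\{i:\mathbf a_i\ne0\}$ belongs to $\Sigma_1$. The usual model, with a *single budget* $s$, is the case $G=1$.

**Assumption 1.** $\mathcal O_\Gamma$ has full column rank for every $\Gamma\in\Sigma_2$.

For $G=1$ this is $2s$-sparse observability.

**Definition 1 (Estimator).** An instance $\mathcal I$ consists of $A$, the $C_i$, the groups, the budgets and $Y$. It is *valid* if Assumption 1 holds and $Y$ is generated as above. An *estimator* for a class of instances is a randomized algorithm that returns $x^*$ with probability at least $2/3$ on every valid instance in the class.

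The benchmark is the randomized form of the set cover method [5]. It goes back to Prange's information set decoding [11].

**Algorithm 1.** COVER-SEARCH

1. Draw $\Gamma\in\Sigma_2$ uniformly.
2. If $Y_\Gamma=\mathcal O_\Gamma\hat x$ has a solution $\hat x$ and $\{i:Y_i\neq\mathcal O_i\hat x\}\in\Sigma_1$, return $\hat x$.
3. Otherwise go to step 1.

**Lemma 1.** On a valid instance, Algorithm 1 returns $x^*$. Its expected number of trials is at most
$$\Lambda=\prod_{l=1}^G\frac{\binom{p_l}{s_l}}{\binom{2s_l}{s_l}}\le\Big(\frac54\Big)^p\prod_{l=1}^G(2s_l+1).$$
If $G$ is fixed and $s_l=\sigma p_l$ for all $l$, then $\Lambda=2^{\rho(\sigma)p}$ up to factors polynomial in $p$.

**Proof.** A returned state and $x^*$ both match the data outside a union of two members of $\Sigma_1$. They coincide by Assumption 1. A trial succeeds whenever $\Gamma$ contains the attack support, which has probability at least $\prod_l\binom{p_l-s_l}{s_l}/\binom{p_l}{2s_l}=1/\Lambda$. The remaining claims follow from $\sum_j\binom bj4^{-j}=(5/4)^b$ and the standard bounds
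$$\frac{2^{b\,\mathrm h(j/b)}}{b+1}\le\binom bj\le2^{b\,\mathrm h(j/b)}. \tag{2}$$
∎

The lower bounds use the following hypothesis [12].

**Assumption 2 (Randomized SETH).** For every $\varepsilon>0$ there is a $k$ such that no bounded-error randomized algorithm decides satisfiability of $k$-CNF formulas with $N$ variables in time $O(2^{(1-\varepsilon)N})$.

**Lemma 2 (Calabro, Impagliazzo, Kabanets and Paturi [13]).** Assumption 2 implies the same statement for Unique $k$-SAT, in which the formula is promised to have at most one satisfying assignment.

The objective is to rule out estimators with running time
$$O\big(\Lambda^{1-\beta}\,|\mathcal I|^{c}\big),\qquad 0<\beta<1,\quad c\ge1. \tag{3}$$

## 3 Main results

Section 3.1 converts polynomial equations into plants that satisfy Assumption 1. Section 3.2 uses these plants to decide satisfiability with an estimator. Section 3.3 derives the lower bounds.

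### 3.1 Sparse Observable Plants from Polynomial Equations

**Definition 2 (Encoding).** An *encoding of degree* $d\ge2$ consists of:

- a finite set $\mathcal P\subset\mathbb F[z_1,\dots,z_M]$ of polynomials of degree at most $d$, containing every $z_j^2-z_j$;
- sets $J_1,\dots,J_p$, one for each sensor, whose union is $[M]$.

A *solution* is a common zero of $\mathcal P$, and so lies in $\{0,1\}^M$. Its *footprint* is the set of sensors $i$ such that $z_j=1$ for some $j\in J_i$. The footprint of every solution is required to lie in $\Sigma_1$.

For a sensor set $\Gamma$, the variable $z_j$ is *dead* if $j\in J_i$ for some $i\notin\Gamma$. Otherwise it is *live*.

**Definition 3 (Separating matrix).** A matrix $H\in\mathbb F^{r\times M}$ is *$t$-separating* if, for every $\Gamma\in\Sigma_2$, the columns of the live variables have nullity at most $t$.

Fix an encoding, a matrix $H$ and a vector $v\in\mathbb F^r$. Let $\mathcal P_v$ be $\mathcal P$ together with the entries of $Hz-v$, and put $D=t+d$. Let $\mathcal V$ be the space of linear functionals $\mu$ on the polynomials of degree at most $D$ such that
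$$\mu(fq)=0\quad\text{whenever } f\in\mathcal P_v\text{ and }\deg(fq)\le D. \tag{4}$$
If $z$ is a common zero of $\mathcal P_v$, then the evaluation functional $\mathrm{ev}_z$ lies in $\mathcal V$. To sensor $i$ attach the linear map
$$\pi_i(\mu)=\big(\mu(z_jq)\big)_{j\in J_i,\ q\text{ a monomial of degree}\le D-1}.$$

In general $\mathcal V$ contains many functionals that do not come from solutions. The next lemma shows that these stay visible after any $\Gamma\in\Sigma_2$ is removed.

**Lemma 3.** Let $H$ be $t$-separating and $\Gamma\in\Sigma_2$. If $\mu\in\mathcal V$ and $\pi_i(\mu)=0$ for all $i\notin\Gamma$, then $\mu$ is a linear combination of evaluations at common zeros of $\mathcal P_v$.

**Proof.** Choose a maximal independent set among the live columns of $H$, and call its variables *pivots*. Call the other live variables *free*. There are $t'\le t$ free variables.

Multiply $Hz-v$ by a left inverse of the pivot columns. For each pivot $z_j$, this gives an affine polynomial $\zeta_j$ in the free variables such that $z_j-\zeta_j$ is a linear combination of dead variables and entries of $Hz-v$. Put $\zeta_j=0$ for dead variables and $\zeta_j=z_j$ for free ones. By (4) and the hypothesis on the $\pi_i$,
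$$\mu\big((z_j-\zeta_j)q\big)=0\quad\text{for all } j\in[M]\text{ and }\deg q\le D-1 .$$
Replace the factors of a monomial one at a time. The degree never increases, so $\mu(f)=\mu(f\circ\zeta)$ whenever $\deg f\le D$.

The relations $z_j^2-z_j$ reduce $f\circ\zeta$ to a multilinear polynomial in the free variables, again without increasing the degree. For $u\in\{0,1\}^{t'}$, let $\delta_u$ be the multilinear indicator of $u$ in the free variables. Multilinear interpolation gives
$$\mu(f)=\sum_u\mu(\delta_u)\,f(\zeta(u))\qquad(\deg f\le D). \tag{5}$$

Now let $f\in\mathcal P_v$. Since $\deg(f\delta_u)\le d+t=D$, both (4) and (5) apply to $f\delta_u$. They give
$$0=\mu(f\delta_u)=\mu(\delta_u)f(\zeta(u)).$$
Hence every point $\zeta(u)$ with a nonzero coefficient in (5) is a common zero of $\mathcal P_v$. ∎

Let $\mathcal V_0=\{\mu\in\mathcal V:\mu(1)=0\}$. If $\mathcal V=\mathcal V_0$, then $\mathcal P_v$ has no common zero. Otherwise choose $\mu_1\in\mathcal V$ with $\mu_1(1)=1$, and define the instance $\mathcal I_v$ by
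$$\text{state space }\mathcal V_0,\qquad A=I,\qquad C_i=\pi_i|_{\mathcal V_0},\qquad y_i(\cdot)\equiv\pi_i(\mu_1). \tag{6}$$

Let $S$ be the sum of $\binom{M+D}D$ and the bit length of the encoding, $H$ and $v$. Gaussian elimination constructs $\mathcal I_v$ in time $O(S^\kappa)$ for an absolute constant $\kappa$. In particular $|\mathcal I_v|=O(S^\kappa)$.

**Proposition 1.** Suppose that $H$ is $t$-separating and that $\mathcal P_v$ has at most one common zero.

i) The plant (6) satisfies Assumption 1.

ii) If $z^*$ is a common zero, then $\mathcal I_v$ is valid, its state is $x^*=\mu_1-\mathrm{ev}_{z^*}$, and $z_j^*=(\mu_1-x^*)(z_j)$.

iii) If there is no common zero, then $Y_\Gamma=\mathcal O_\Gamma x$ is inconsistent for every $\Gamma\in\Sigma_2$.

**Proof.** i) Let $x\in\mathcal V_0$ satisfy $\mathcal O_\Gamma x=0$. By Lemma 3, $x$ is zero or a multiple $\alpha\,\mathrm{ev}_{z^*}$. In the second case $\alpha=x(1)=0$.

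ii) The functional $x^*$ lies in $\mathcal V_0$, and $y_i=C_ix^*+\pi_i(\mathrm{ev}_{z^*})$. The last term vanishes outside the footprint of $z^*$, which belongs to $\Sigma_1$.

iii) If $x$ were a solution, Lemma 3 would give $\mu_1-x=0$. This contradicts $(\mu_1-x)(1)=1$. ∎

### 3.2 Satisfiability Based on Random Partitioning

Separating matrices will be drawn at random. The required estimate is a standard consequence of an observation of Odlyzko [14].

**Lemma 4.** Let the entries of $H\in\{0,1\}^{r\times M}$ be independent, each equal to $1$ with probability $\theta\le1/2$. Over either field, a fixed set of at most $u\le r$ columns has nullity at least $t$ with probability at most
$$2^u(1-\theta)^{t(r-u)}.$$

**Proof.** In a subspace of dimension at most $u$, some $u$ coordinates determine all the others. A random column therefore lies in such a subspace with probability at most $(1-\theta)^{r-u}$. The nullity is the number of columns lying in the span of their predecessors. Expose the columns in order and take a union bound over the at most $2^u$ choices of $t$ such columns. ∎

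Let $\varphi$ be an instance of Unique $k$-SAT. An *encoding of $\varphi$* is an encoding whose solutions correspond bijectively to the satisfying assignments. The next algorithm uses such an encoding, a random matrix $H$ and a set $\mathcal H$ of possible values of $Hz$.

**Algorithm 2.** SAT-BY-ESTIMATION

1. Draw $H$.
2. For each $v\in\mathcal H$ with $\mathcal V\neq\mathcal V_0$:
   - Construct $\mathcal I_v$ and run the estimator, stopping it at its time bound. If $\mathcal V_0=\{0\}$, take the output to be $\hat x=0$.
   - If there is an output $\hat x$, put $\hat z_j=(\mu_1-\hat x)(z_j)$. Accept if $\hat z$ is a solution of the encoding.
3. Reject.

**Proposition 2.** Suppose that whenever $\varphi$ is satisfiable, with solution $z^*$, the following event has probability at least $4/5$: $H$ is $t$-separating and $Hz^*\in\mathcal H$. Then an estimator with running time (3) decides $\varphi$ with bounded error in time
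$$O\big(|\mathcal H|\,\Lambda^{1-\beta}\,S^{\kappa c}\big). \tag{7}$$

**Proof.** An unsatisfiable formula is never accepted. For a satisfiable one, consider the single iteration $v=Hz^*$. By Proposition 1, it accepts with probability at least $\frac45\cdot\frac23>\frac12$. Two independent runs therefore have error below $1/4$. ∎

### 3.3 Optimality of the Covering Exponent

Throughout this section, $\sigma\in(0,1/2)$ is rational, $\mathrm h=\mathrm h(\sigma)$ and $\rho=\rho(\sigma)$. All parameters are fixed before $N\to\infty$. The formula may be padded with $O(1)$ variables forced to zero by unit clauses, which preserves uniqueness.

**Theorem 1.** Suppose Assumption 2 holds. For every $\sigma$, $\beta$ and $c$, no estimator has running time (3) on plants over $\mathbb F_2$ with vector sensors and the single budget $s=\sigma p$. This remains true when $A=I$ and $|\mathcal I|$ is bounded by a polynomial in $p$ that depends only on $\sigma$ and $\beta$.

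**Proof.** Put $\eta=\beta\rho/4$. By Lemma 2, fix $k$ such that Unique $k$-SAT cannot be decided in time $O(2^{(1-\eta)N})$.

*Encoding.* By (2), there is a constant $b$ such that $\sigma b$ is an integer and
$$g=\Big\lfloor\log_2\binom b{\sigma b}\Big\rfloor\ge(\mathrm h-\eta)b .$$
Assign to the strings in $\{0,1\}^g$ distinct words in $\{0,1\}^b$ of weight $\sigma b$. Split the variables of $\varphi$ into $N/g$ blocks of size $g$, and give each block $b$ sensors. Then $p=bN/g$, so
$$N\ge(\mathrm h-\eta)p. \tag{8}$$

Take $M=p$ and $J_i=\{i\}$. Besides the polynomials $z_j^2-z_j$, the set $\mathcal P$ contains two kinds of multilinear polynomials:

- For each block, one that equals $0$ on the assigned words and $1$ on the other Boolean words.
- For each clause, one in the variables of the at most $k$ blocks that it meets. It equals $1$ on the words that encode a violation of the clause, and $0$ on the other Boolean words.

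This is an encoding of $\varphi$ of constant degree $d=kb$. Every footprint has size $\sigma p=s$. For $\Gamma\in\Sigma_2$, the live variables are the $2s$ variables indexed by $\Gamma$.

*Partition.* Choose
$$\theta=\tfrac12,\qquad r=2s+\lceil\eta p\rceil,\qquad t=\lceil3/\eta\rceil,\qquad \mathcal H=\mathbb F_2^r .$$
By Lemma 4 and a union bound over $\Gamma$, the matrix $H$ fails to be $t$-separating with probability at most
$$2^p\cdot2^{2s}\cdot2^{-t\eta p}\le2^{-p}.$$
So Proposition 2 applies.

*Running time.* The degree $D=t+d$ depends only on $\sigma$ and $\beta$, so $S$ is polynomial in $p$. Up to a polynomial factor, (7) equals
$$2^{(2\sigma+\eta+(1-\beta)\rho)p}=2^{(\mathrm h-3\eta)p}\le2^{(1-2\eta)N},$$
where the last step uses (8) and $\mathrm h\le1$. This contradicts the choice of $k$. ∎

The field matters at one point of this proof: over $\mathbb F_2$, each row of $H$ only doubles $|\mathcal H|$. A rational row has many possible values. With group budgets, very few variables can be kept live, so that far fewer rows are needed.

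**Theorem 2.** Suppose Assumption 2 holds. For every $\sigma$, $\beta$ and $c$ there is a $G_0$ such that the following holds for each fixed $G\ge G_0$. No estimator has running time (3) on real plants with vector sensors, $G$ groups of equal size and budgets $s_l=\sigma p_l$, even when $A=I$.

**Proof.** Put $\eta=\beta\rho/6$ and $\ell=\lceil2/\eta\rceil$. By Lemma 2, fix $k\ge2$ such that Unique $k$-SAT cannot be decided in time $O(2^{(1-\beta/4)N})$.

*Encoding.* Let each group have $b$ sensors, with $\sigma b$ an integer, and put $g=\lfloor(\rho-\eta)b\rfloor$. Take the least such $b$ with $Gg\ge N$, and pad so that $N=Gg$. Then $p=Gb$ and
$$N\ge(\rho-\eta)p-G. \tag{9}$$

For each $w\in\{0,1\}^g$, independently draw a uniform subset $E_w\subset[b]$ of size $\sigma b$. By (2), a fixed set of size $2\sigma b$ contains $E_w$ with probability at most $(b+1)2^{-\rho b}$. The probability that some set of this size contains $E_w$ for $\ell$ different strings $w$ is therefore at most
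$$2^b\big((b+1)2^{-\eta b}\big)^\ell=o(1).$$
Condition on this not happening.

Split the variables of $\varphi$ into $G$ blocks of size $g$. Introduce $M=G2^g$ variables $z_{l,w}$, where $z_{l,w}=1$ means that block $l$ takes the value $w$. The set $\mathcal P$ contains the polynomials $z_{l,w}^2-z_{l,w}$ and $\sum_wz_{l,w}-1$. Over $\mathbb Q$, these select exactly one $w$ in each block.

The indicator that a literal is false is then a sum of variables $z_{l,w}$. For each clause, add to $\mathcal P$ the product of these indicators over its literals. To the $i$th sensor of group $l$, attach the variables $z_{l,w}$ with $i\in E_w$.

This is an encoding of $\varphi$ of degree $k$, and every footprint has $\sigma b$ sensors in each group. A variable $z_{l,w}$ is live for $\Gamma$ exactly when the copy of $E_w$ in group $l$ lies in $\Gamma$. Thus each $\Gamma\in\Sigma_2$ has at most $u=\ell G$ live variables. This number is a constant.

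*Partition.* Choose $\theta=1/2$ and
$$r=\Big\lfloor\frac{\eta p}{\log_2(G+1)}\Big\rfloor,\qquad t=\Big\lceil\frac{2\log_2(G+1)}{\eta}\Big\rceil,\qquad\mathcal H=\{0,\dots,G\}^r .$$
A solution has exactly $G$ entries equal to $1$, so $Hz^*\in\mathcal H$. Also $|\mathcal H|\le2^{\eta p}$.

Since $t(r-u)\ge2p-O(1)$, Lemma 4 and a union bound over at most $2^p$ sets $\Gamma$ show that $H$ is $t$-separating with probability $1-O(2^{-p})$. So Proposition 2 applies, with the choice of the $E_w$ counted in its failure probability.

*Running time.* Here $D=t+k$ and $M+1\le(G+1)2^{p/G}$. Hence $S\le2^{Dp/G}$ up to a polynomial factor. Since $D$ grows only logarithmically with $G$, there is a $G_0$ such that $\kappa cD/G\le\eta$ for all $G\ge G_0$. Up to a polynomial factor, (7) is then at most
$$2^{(2\eta+(1-\beta)\rho)p}=2^{(1-2\beta/3)\rho p}=O\big(2^{(1-\beta/2)N}\big).$$
The last step uses (9) and $(1-\beta/2)(1-\beta/6)\ge1-2\beta/3$. This contradicts the choice of $k$. ∎

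For real plants with a single budget, a sparse $H$ keeps $|\mathcal H|$ small enough when few sensors are attacked.

**Theorem 3.** Suppose Assumption 2 holds. For every $\beta$ and $c$ there is a $\sigma_0>0$ such that the following holds for each fixed rational $\sigma\in(0,\sigma_0)$. No estimator has running time (3) on real plants with vector sensors and the single budget $s=\sigma p$, even when $A=I$.

**Proof.** Fix $k$ such that Unique $k$-SAT cannot be decided in time $O(2^{(1-\beta/4)N})$. Put $\lambda=\lceil\log_2(1/\sigma)\rceil$, so that $\mathrm hp\ge(\lambda-1)s$. Use the encoding of Theorem 1 over $\mathbb Q$, with $\eta$ replaced by $\sigma$. Then $N\ge\mathrm hp-s$.

Choose
$$r=3s,\qquad t=\lceil s/\lambda\rceil,\qquad\theta=4\lambda^2/s .$$
For large $s$ we have $\theta\le1/2$. By Lemma 4, $H$ fails to be $t$-separating with probability at most
$$\binom p{2s}2^{2s}e^{-\theta ts}\le(e/\sigma)^{2s}e^{-4\lambda s}\le e^{-s/2}.$$

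The entries of $Hz^*$ are nonnegative integers whose expected sum is $\theta rs=12\lambda^2s$. Let $\mathcal H$ consist of the nonnegative integer vectors with sum at most $120\lambda^2s$. Markov's inequality gives $Hz^*\in\mathcal H$ with probability at least $9/10$. So Proposition 2 applies for large $s$. Moreover,
$$|\mathcal H|=\binom{120\lambda^2s+3s}{3s}\le\big(e(40\lambda^2+1)\big)^{3s}.$$

For large $s$, the degree $D=t+d$ lies between $s/\lambda$ and $2s/\lambda$. Therefore
$$\binom{p+D}D\le\big(e(1+\lambda2^\lambda)\big)^{2s/\lambda}=2^{O(s)},$$
and $S=2^{O(s)}$, with absolute implied constants. The binary logarithm of (7) is thus at most
$$(1-\beta)\mathrm hp+O\big((c+\log\lambda)s\big).$$
Since $s\le\mathrm hp/(\lambda-1)$ and $N\ge\mathrm hp-s$, this is below $(1-\beta/2)N$ once $\lambda$ is large in terms of $\beta$ and $c$. This contradicts the choice of $k$. ∎

The first consequence limits what any sensor categorization can achieve.

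**Corollary 1.** Suppose Assumption 2 holds, and let $1\le\alpha<5/4$ and $c\ge1$. Let $m$ denote the number of sensor types. For vector sensors, no estimator runs in time $O(\alpha^m|\mathcal I|^c)$ over $\mathbb F_2$ with a single budget, or over the reals with a sufficiently large fixed number of groups. This holds even for plants with $m\le\sqrt p$.

**Proof.** Take an instance of Theorem 1 or 2 with $\sigma=1/5$ and $p_0$ sensors. Replace each sensor by $p_0$ copies in the same group, and multiply each budget by $p_0$.

Removing $2p_0s_l$ sensors from group $l$ deletes all copies of at most $2s_l$ original sensors. Hence validity is preserved. The new plant has $p_0^2$ sensors and $m\le p_0$ types. Since $\rho(1/5)=\log_2(5/4)$, the assumed estimator would solve the original instance in time (3), for some $\beta>0$ depending only on $\alpha$. ∎

The second consequence concerns *additive codes*. These are $\mathbb F_2$-subspaces of $(\mathbb F_2^q)^p$, with distance measured by the number of differing symbols.

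**Corollary 2.** Consider additive codes of length $p$ and minimum distance greater than $2\sigma p$, given by a generator matrix. They can be decoded from $\sigma p$ errors in expected time $2^{\rho(\sigma)p}\,\mathrm{poly}(p,q)$. Under Assumption 2, the constant $\rho(\sigma)$ cannot be reduced. In particular, the optimal base for unique decoding of additive codes, with polynomial dependence on $q$, is $5/4$.

**Proof.** Algorithm 1 gives the upper bound. For the lower bound, consider the plants in the proof of Theorem 1. The image of $x\mapsto(C_1x,\dots,C_px)$ is an additive code. By Proposition 1, this map is injective and the code has distance greater than $2s$. Decoding $(y_1,\dots,y_p)$ therefore determines $x^*$. ∎

**Remark 1.** The real lower bounds do not depend on exact output. In Proposition 1(ii), the attack entries lie in $\{0,1\}$ and include every $z_j^*$. Any estimate with $\|\mathcal O(\hat x-x^*)\|_\infty<1/2$ reveals $z^*$ by rounding.

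**Remark 2.** By Proposition 1(iii), the bound of Theorem 1 also holds for distinguishing data explained by $s$ attacked sensors from data that need more than $2s$. Each call in Algorithm 2 is then repeated $O(p)$ times and decided by majority. Under Assumption 2, the oracle bound $1.25^p$ for factor-two approximation in [9] is thus attained by an explicit problem.

The ingredients above have precedents. Functionals satisfying (4), normalized by $\mu(1)=1$, are the *designs* of Nullstellensatz proof complexity [15]. Linearizing polynomial equations so that spurious solutions have large support is central to [16, 17]. Encoding blocks of variables by sets of fixed size is used in [18]. The step taken here is to enumerate the values of a separating matrix. This makes the lifted plant exactly sparse observable, at a cost that matches the saving of Algorithm 1 in the settings of Theorems 1 and 2.

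The closest running-time bounds for decoding that I know of are [19] and [20]. The first gives SETH-tight bounds in terms of the dimension of the code, without a unique decoding promise. The second shows under the Exponential Time Hypothesis that approximate decoding of $s$ errors needs time $p^{\Omega(s)}$, with an unspecified constant in the exponent. Corollary 2 fixes the constant in terms of the block length, within the unique decoding radius. It needs large symbols, so it is consistent with the faster algorithms for binary linear codes [10].

## 4 Numerical Illustration

Table I evaluates the two exponents. Each entry is the base of the running time as a function of $p$.

**TABLE I.** Bases of exhaustive search and covering search

| Attacked fraction $\sigma$ | 0.05 | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|---|
| Exhaustive search, $2^{\mathrm h(\sigma)}$ | 1.220 | 1.384 | 1.649 | 1.842 | 1.960 |
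| Covering search, $2^{\rho(\sigma)}$ | 1.138 | 1.205 | 1.250 | 1.215 | 1.126 |

The ratio of the two rows is $4^\sigma$. In the settings of Theorems 1 and 2, and under Assumption 2, this is the entire worst-case gain in the base that any algorithm can obtain from Assumption 1.

## 5 Conclusion

Under randomized SETH, covering search has the optimal exponent for SSE with vector sensors, both over $\mathbb F_2$ and for real plants with sufficiently many group budgets. In these settings no method beats the base $5/4$, whether the count is of sensors or of sensor types. Any noise-free SSE method that works for vector sensors over every field is subject to the same bound.

For real plants with a single budget, optimality has been proved only to first order as $s/p\to0$. The exact exponent at a fixed ratio in that model remains open, as does the case of scalar sensors.
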